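# Five minimax rates for overparameterized meta-learning with Gaussian tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear meta-learner observes $T$ regression tasks with $m$ samples each, and then solves a new task from $k$ samples in dimension $d>k$. We determine how fast its risk can approach that of an oracle who knows the task covariance. Tasks, features and noise are Gaussian, the feature covariance and noise level are known, and the whitened task covariance is arbitrary with trace at most one.

For noiseless labels and fixed $d$, the minimax excess risk has order $T^{-1}$ when $m\ge k$. It has order $T^{-1/2}$, $T^{-1/3}$ and $(T\log T)^{-1/4}$ when $m=k-1$, $k-2$ and $k-3$, and order $T^{-1/4}$ for all smaller $m$. The lower bounds hold for all algorithms. They are attained by minimum-norm interpolation on a learned representation. We also find the rate uniformly over noise levels in $[0,1]$.

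Two further noiseless results have absolute constants when $d\ge4k$. An error $\delta\le 1/(2d)$ in the task covariance costs a representation order $\sqrt{d\delta}$ in the worst case. If also $k\ge8$ and $m\le k/2$, every learned representation has worst-case excess risk at least a constant times $(mT)^{-1/4}$.

## 1. Introduction

Meta-learning uses earlier tasks to choose the features on which a new task will be fitted. Sun, Gulluk, Narang, Oymak and Fazel (2021) showed that, for linear regression, the best features need not come from a projection. They can be a reweighting of all $d$ directions, so that the few-shot problem is overparameterized.

The weights depend on the task covariance, which must be estimated. Theorem 3 of Sun et al. bounds the cost of an estimation error $\delta$ by a multiple of $\delta/\underline\theta$, using an asymptotic risk formula. Their Theorem 4 inserts a moment estimator and obtains an end-to-end rate $T^{-1/2}$. The parameter $\underline\theta$ clips the weights. Their proof applies the clipping to the comparator too, and the bound diverges as the clipping is removed. This leaves two questions.

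**Q1:** How robust can a representation be, compared with the unclipped optimum?

**Q2:** What is the best end-to-end rate, and how many samples per task does it require?

**Contributions:** We answer both for the exact finite-sample risk, in the Gaussian model of Section 2.

• **End-to-end rate.** Theorem 5 gives the minimax excess risk for all $T$, $m$, $k<d$ and $\sigma\in[0,1]$, up to factors depending only on $d$ (Table 1). Without noise, $T^{-1/2}$ is the correct rate only when $m=k-1$. It can be improved when $m\ge k$, and no algorithm attains it uniformly when $m\le k-2$.

• **Robustness.** Without noise and with $d\ge 4k$, the worst-case cost of an error $\delta\le1/(2d)$ is $\sqrt{d\delta}$, up to absolute constants (Theorem 4). So no bound linear in $\delta$ holds uniformly against the unclipped optimum. Theorem 6 derives a dimension-free fourth-root lower bound for learned representations when $k\ge8$ and $m\le k/2$.

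| samples per task | rate $\rho_T$, for $\sigma\le\rho_T$ | rate for $\rho_T\le\sigma\le1$ |
|---|---|---|
| $m\ge k$ | $T^{-1}$ | $1/T$ |
| $m=k-1$ | $T^{-1/2}$ | $1/(T\sigma)$ |
| $m=k-2$ | $T^{-1/3}$ | $1/(T\sigma^2)$ |
| $m=k-3$ | $(T\log(eT))^{-1/4}$ | $1/(T\sigma^3\log(e/\sigma))$ |
| $m\le k-4$ | $T^{-1/4}$ | $1/(T\sigma^3)$ |

*Table 1.* Minimax excess risk over the Bayes oracle, up to factors depending on $d$.

The intuition comes from double descent. Suppose the task covariance has $k$ large eigenvalues and one small eigenvalue $u^2$. The new task then sits at the interpolation threshold. With probability about $u$ its design is nearly singular on the large directions, and the small eigenvalue then matters for prediction. A shorter training task is nearly singular with probability only about $u^{k-m+1}$. So the test task is sensitive to a parameter that training rarely exposes.

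**Notation:** Our $T,m,k$ are $n_{\rm task},n_{\rm spt},n_{\rm fs}$ in Sun et al. Eigenvalues $\lambda_j$ are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim,\asymp$ and the constants $c,C$ allow dependence on $d$ only, unless they are called absolute. The squared Hellinger distance is $h^2(P,P')=1-\int\sqrt{dP\,dP'}$.

### 1.1. Prior Art

Much of the theory assumes that tasks lie in a subspace of known dimension. Subspace estimation is studied by Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026). Aliakbarpour et al. (2024) ask how many samples per task make a representation learnable at all.

The closest result is in *Finite-Resolution Information in Gaussian Covariance Sketches* (2026). It finds that high-signal minimax rates for an $r$-dimensional subspace differ between the cases $m>r$, $m=r$, $m=r-1$ and $m\le r-2$. So it is known that one sample per task can change an estimation rate. We study prediction over all covariances, with no rank or eigengap assumption. The number of shots selects the hardest spectrum, and our hard instances have known eigenvectors.

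For Gaussian tasks, Konobeev et al. (2021) bound the transfer risk caused by an unknown mean. Wu and Xu (2020) optimize the weighting when the covariances are known. Jin et al. (2024) estimate the task covariance and analyze the resulting ridge predictor asymptotically. To our knowledge, neither Table 1 nor the modulus $\sqrt{d\delta}$ was previously known.

We borrow several tools. Bounding the regret of a regularized Bayes rule through Hellinger distance is standard in empirical Bayes (Jiang and Zhang, 2009). Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983, 2006). The domination property of a determinant maximizer comes from optimal design (Kiefer and Wolfowitz, 1960). Fourth-root rates also occur in overfitted mixtures (Chen, 1995).

## 2. Problem Setup

Fix $1\le k<d$ and a known $\sigma\in[0,1]$. A known nonsingular feature covariance can be removed by whitening, so we take it to be $I$.

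**Definition 1 (Tasks and data).** A task is a vector $\beta\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown element of $\mathcal P=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\}$. Its samples are $y=X\beta+\sigma\varepsilon$, where $X$ and $\varepsilon$ have independent standard normal entries. The learner receives $m\ge1$ samples from each of $T\ge1$ independent tasks, and $k$ samples $(X,y)$ from a new one.

**Definition 2 (Few-shot predictors).** For $A\succeq0$, put
$$K_A=XAX^\top+\sigma^2I,\qquad \mu_A=AX^\top K_A^\dagger y .$$

Thus $\mu_A$ is weighted ridge regression, and $\mu_\Sigma$ is the posterior mean. When $\sigma=0$ and $A=\Lambda^\top\Lambda$, we have $\mu_A=\Lambda^\top(X\Lambda^\top)^\dagger y$. This is the least-norm predictor of Sun et al. on the representation $x\mapsto\Lambda x$. In that case $\Lambda=\Sigma^{1/2}$ is an optimal representation.

**Definition 3 (Regret).** The regret of a predictor $\hat\beta$ is its excess prediction risk over $\mu_\Sigma$:
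$$\operatorname{reg}(\hat\beta,\Sigma)=\mathbb E\|\hat\beta-\beta\|^2-\mathbb E\|\mu_\Sigma-\beta\|^2=\mathbb E\|\hat\beta-\mu_\Sigma\|^2 .$$
For fixed $A$ we write $\operatorname{reg}(A,\Sigma)=\operatorname{reg}(\mu_A,\Sigma)$. The minimax regret is $\mathfrak R=\inf_{\hat\beta}\sup_{\Sigma\in\mathcal P}\operatorname{reg}(\hat\beta,\Sigma)$. The infimum is over all measurable, possibly randomized, functions of the data of both phases.

## 3. Main Results

The upper bound uses at most $k$ samples per task, so assume $m\le k$ until Section 3.3. Let $E$ be a uniformly random $m$-dimensional subspace of $\mathbb R^d$. For $S,S'\succ0$, define
$$\gamma_E(S,S')=\max_{0\ne z\in E}\frac{|z^\top(S'-S)z|}{z^\top(S+S')z},\qquad \mathsf D(S,S')^2=\mathbb E\,\gamma_E(S,S')^2 .$$
The function $|a-b|/(a+b)=\tanh(\frac12|\log(a/b)|)$ is a metric on $(0,\infty)$, so $\mathsf D$ is a metric. Put $\tau=\max(\sigma,1/T)$ and $\mathcal K=\mathcal P+\tau^2I$.

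> **Algorithm 1** Meta-learning with the widest plausible covariance
>
> **Representation learning:**
> 1. Compute the testing estimate $\hat S\in\mathcal K$ of $\Sigma+\tau^2I$ defined in Section A.4.
> 2. Let $\bar S$ maximize the determinant over the convex hull of $\{S\in\mathcal K:\mathsf D(S,\hat S)\le T^{-1/2}\}$.
> 3. Set $A=\bar S-\sigma^2I$ and $\Lambda=A^{1/2}$.
>
> **Few-shot learning:** Return $\mu_A$.

Step 2 takes the place of clipping. It guards against underestimating the task variance in any direction.

### 3.1. Representation learning

For $M\succeq0$, symmetric $\Delta$ and a scale $\ell>0$, define
$$F_j(\ell;M)=\prod_{i=j}^d\Big(\frac{\ell}{\lambda_i(M)+\ell}\Big)^{1/2},\qquad N(\ell;\Delta,M)=\max_{z\ne0}\frac{|z^\top\Delta z|}{z^\top(M+\ell I)z}.$$
The first theorem measures what one task reveals, uniformly over all spectra.

**Theorem 1.** *Let $S,S'\succ0$ and $M=S+S'$. Then*
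$$\mathsf D(S,S')^2\asymp\int_0^{\lambda_m(M)}F_m(\ell;M)\,N(\ell;S'-S,M)^2\,\frac{d\ell}{\ell}.$$

**Theorem 2.** *Let $\Sigma\in\mathcal P$ and $S=\Sigma+\tau^2I$. There is a random variable $Z\ge1$ with $\mathbb P(Z>z)\le Ce^{-cz^2}$ such that Algorithm 1 satisfies*
$$\mathsf D(S,\bar S)\le CZ/\sqrt T,\qquad S\preceq CZ^4\bar S .$$

### 3.2. Few-shot learning

#### 3.2.1. Regret of an inexact representation

Regret is controlled by an integral of the same form, with a different weight.

**Theorem 3.** *Let $A\succeq0$ and $B=A+\sigma^2I$. Suppose $0\prec B\preceq2I$ and $\Sigma\preceq LB$ with $L\ge1$. Then*
$$\operatorname{reg}(A,\Sigma)\lesssim L\int_0^1\sqrt\ell\,F_{k+1}(\ell;B)\,N(\ell;A-\Sigma,B)^2\,\frac{d\ell}\ell .$$

#### 3.2.2. Robustness of the optimal representation

**Theorem 4.** *Let $\sigma=0$ and $0<\delta\le1/(2d)$. The constants below are absolute.*

*(a) If $\Sigma\in\mathcal P$ and $\hat\Sigma$ is symmetric with $\|\hat\Sigma-\Sigma\|\le\delta$, then $\operatorname{reg}(\hat\Sigma+\delta I,\Sigma)\le C\sqrt{d\delta}$.*

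*(b) Let $d\ge4k$ and $\Sigma(t)=\operatorname{diag}(\frac1{2k}I_k,tI_{d-k})$. Then every $A\succeq0$ satisfies*
$$\operatorname{reg}(A,\Sigma(0))+\operatorname{reg}(A,\Sigma(\delta))\ge c\sqrt{d\delta}.$$

Both matrices in (b) belong to $\mathcal P$ and lie within $\delta$ of $\hat\Sigma=\Sigma(0)$. So when $d\ge4k$, no representation computed from $\hat\Sigma$ improves on (a) by more than a constant factor in the worst case. This answers **Q1** for noiseless labels.

### 3.3. End-to-end rates

Put $\nu=\max(1,k-m+1)$. For $0<u\le1$, define
$$\psi(u)=\begin{cases}u^\nu,&\nu\le3,\\ u^4\log(e/u),&\nu=4,\\ u^4,&\nu\ge5.\end{cases}$$
Let $\rho_T\in(0,1]$ solve $T\psi(\rho_T)=1$.

**Theorem 5.** *For all $1\le k<d$, $m,T\ge1$ and $\sigma\in[0,1]$,*
$$\mathfrak R\asymp\frac{u}{T\psi(u)},\qquad u=\max(\sigma,\rho_T),$$
*with constants depending only on $d$. Algorithm 1 attains the upper bound.*

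**Example 1.** Let $k=5$, $\sigma=0$, and fix $d\ge6$. With $5,4,3,2,1$ samples per training task, a small regret $\epsilon$ requires respectively
$$\epsilon^{-1},\quad\epsilon^{-2},\quad\epsilon^{-3},\quad\epsilon^{-4}/\log(1/\epsilon),\quad\epsilon^{-4}$$
tasks, up to constants. These numbers also suffice.

**Remark 1.** The lower bound uses two diagonal covariances of rank $k+1$ that differ in one entry. It therefore holds even when the task subspace is known.

The fourth root persists when $d$ and $k$ grow.

**Theorem 6.** *Let $\sigma=0$, $k\ge8$, $d\ge4k$ and $m\le k/2$. For every representation $\Lambda$, of any dimension, computed from the $T$ training tasks,*
$$\sup_{\Sigma\in\mathcal P}\mathbb E\operatorname{reg}(\Lambda^\top\Lambda,\Sigma)\ge c\,(mT)^{-1/4},$$
*where $c>0$ is absolute.*

## 4. Conclusion

For Gaussian linear tasks in fixed dimension, the rate $1/T$ holds uniformly over task covariances and noise levels exactly when $m\ge k$. Without noise, each of the first four missing samples changes the rate.

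Theorem 5 does not determine the dependence on $d$, and Algorithm 1 is not computationally efficient in $d$. The rule in Theorem 4(a) is efficient. Given an estimator with error of order $T^{-1/2}$, it reaches the order $T^{-1/4}$, which is optimal for noiseless labels when $m\le k-4$. Efficient methods for the other four noiseless rates remain open.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. *COLT*, 2024.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

Cai, T., Chakraborty, A., and Kpotufe, S. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

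Chen, J. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 1995.

*Finite-Resolution Information in Gaussian Covariance Sketches.* arXiv:2612.16060, 2026.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 2009.

Jin, Y., Balasubramanian, K., and Paul, D. Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720, 2024.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

Konobeev, M., Kuzborskij, I., and Szepesvári, C. A distribution-dependent analysis of meta-learning. *ICML*, 2021.

Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 1973.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Niu, X., Su, L., Xu, J., and Yang, P. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.

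Sun, Y., Gulluk, H. I., Narang, A., Oymak, S., and Fazel, M. Towards sample-efficient overparameterized meta-learning. Manuscript, 2021. Theorem numbers refer to this version. See also *NeurIPS* 2021, arXiv:2201.06142.

Tripuraneni, N., Jin, C., and Jordan, M. I. Provable meta-learning of linear representations. *ICML*, 2021.

Tyler, D. E. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika*, 74, 1987.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

von Rosen, D. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 15, 1988.

Wu, D. and Xu, J. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

## Organization of the appendix

- Section A analyzes representation learning and proves Theorems 1 and 2.
- Section B analyzes few-shot learning and proves Theorems 3 and 4.
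- Section C combines the phases and proves Theorems 5 and 6.

## A. Analysis of representation learning

### A.1. Preliminaries

We omit matrix arguments when they are clear, and use the following facts.

**(P1)** The function $N(\ell)$ is nonincreasing and $\ell N(\ell)$ is nondecreasing. Also $F_j$ is nondecreasing and $F_j(2\ell)\le2^{d/2}F_j(\ell)$. Dyadic sums of these functions are therefore comparable to integrals against $d\ell/\ell$.

**(P2)** If $\ell\le t\le\lambda_j(M)$, then $F_j(\ell)\le\sqrt{2\ell/t}\,F_j(t)$. This comes from the factor $i=j$.

**(P3)** If $\gamma_i$ are the eigenvalues of $(K+K')^{-1/2}(K'-K)(K+K')^{-1/2}$, then
$$h^2(\mathcal N(0,K),\mathcal N(0,K'))=1-\prod_i(1-\gamma_i^2)^{1/4}\in\Big[\tfrac14\max_i\gamma_i^2,\ \sum_i\gamma_i^2\Big].$$

**(P4)** Let $G\in\mathbb R^{n\times k}$, $n\le k$, and $g\in\mathbb R^n$ be independent standard Gaussians. Then $g^\top(GG^\top)^{-1}g$ has the law of $\chi^2_n/\chi^2_{k-n+1}$, with independent numerator and denominator. This is Hotelling's distribution (Muirhead, 1982).

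Write the posterior covariance at noise variance $v$ as
$$P_A(v)=A-AX^\top(XAX^\top+vI)^\dagger XA .$$
It is nondecreasing in $v$. Put $\kappa=1+\|X\|^2$.

**Lemma 1.** *Let $X\in\mathbb R^{n\times d}$ be standard Gaussian with $n<d$. Let $A\succeq0$, $t>0$ and $\mathcal E=\{\lambda_{\min}(XAX^\top)\le t\}$. Then*
$$\mathbb P(\mathcal E)\lesssim F_n(t;A),\qquad \mathbb E\big[\kappa^3(\operatorname{tr}P_A(2t)+t);\mathcal E\big]\lesssim\sqrt{t(\|A\|+t)}\,F_{n+1}(t;A).$$

**Proof.** Let $P_a$ be $P_A(2t)$ computed without the row $x_a$, and let $c_j$ be its eigenvalues. Then $P_A(2t)\preceq P_a\preceq A$. Since $A-P_a$ has rank at most $n-1$, we have $c_j\ge\lambda_{j+n-1}(A)$.

The $a$-th diagonal entry of $(XAX^\top+2tI)^{-1}$ is $1/(x_a^\top P_ax_a+2t)$. On $\mathcal E$ these entries sum to at least $1/(3t)$, so $x_a^\top P_ax_a\le3nt$ for some $a$. Hence
$$\mathbf 1_{\mathcal E}\le e^{3n/2}\sum_a\exp\big(-x_a^\top P_ax_a/(2t)\big).$$
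Given the other rows, the $a$-th exponential has mean $\prod_j(t/(c_j+t))^{1/2}\le F_n(t;A)$. This proves the first bound.

Weighting by that exponential leaves $x_a$ centered Gaussian with covariance at most $I$, so $\kappa^3$ contributes a bounded moment. Also $\operatorname{tr}P_A(2t)+t\le d(c_1+t)$. Multiplying $c_1+t$ by the factor $j=1$ gives $\sqrt{t(c_1+t)}$. The remaining factors have product at most $F_{n+1}(t;A)$. ∎

Define $\omega_M(E)=\min_{0\neq z\in E}z^\top Mz/\|z\|^2$, which is at most $\lambda_m(M)$. Realize $E$ as the row space of a Gaussian $X\in\mathbb R^{m\times d}$. It is independent of $\|X\|$. If $\omega_M(E)\le\ell$ and $\|X\|\le1$, then $\lambda_{\min}(XMX^\top)\le\ell$. Lemma 1 therefore gives
$$\mathbb P(\omega_M(E)\le\ell)\lesssim F_m(\ell;M).\tag{A.1}$$

### A.2. Proof of Theorem 1

Write $\Delta=S'-S$, $\omega=\omega_M(E)$ and $\lambda_i=\lambda_i(M)$. Work in an eigenbasis of $M$.

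**Upper bound.** For $z\in E$ we have $z^\top(M+\omega I)z\le2z^\top Mz$, so $\gamma_E\le2N(\omega)$. Split $\omega\in(0,\lambda_m]$ into dyadic ranges and apply (A.1) and (P1).

**Lower bound.** Fix $\ell\in[\lambda_d/2,\lambda_m]$ and put $B=M+\ell I$. We change the law of $E$ by planting one vector in it. Let $z=B^{-1/2}g$ with $g$ standard Gaussian, and let $E'$ be an independent uniform subspace of dimension $m-1$. Let $\mathbb Q$ denote the law under which $E=\operatorname{span}(z,E')$.

The direction of $z$ has density $(\det B)^{1/2}(v^\top Bv)^{-d/2}$ with respect to the uniform probability on the sphere (Tyler, 1987). If this direction were uniform, then $E$ would be uniform, and the direction would be conditionally uniform in $E$. So under $\mathbb Q$ the density of $E$ is
$$w(E)=(\det B)^{1/2}\operatorname*{avg}_{v\in E,\ \|v\|=1}(v^\top Bv)^{-d/2}\le(\det B)^{1/2}\,\ell^{-(d-m)/2}(\det B_E)^{-1/2}.$$
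Here $B_E$ is the compression of $B$ to $E$. The inequality uses $v^\top Bv\ge\ell$ and the same density formula in dimension $m$.

A Schur complement gives $\det B_E\ge\ell\det B_{E'}$. Cauchy–Binet gives $\det B_{E'}\ge\xi\prod_{i<m}(\lambda_i+\ell)$, where $\xi$ is the squared leading minor of an orthonormal basis of $E'$, and $\xi=1$ if $m=1$. The variable $\xi$ is almost surely positive, and its law depends only on $(d,m)$. Thus
$$w(E)\le\xi^{-1/2}/F_m(\ell).$$

For suitable constants, each of the following events has $\mathbb Q$-probability at least $7/8$.

1. $w(E)\le C/F_m(\ell)$, by the last display.
2. $\omega\le C\ell$. Indeed $\omega\le z^\top Mz/\|z\|^2\le3\ell\|g\|^2/g_d^2$.
3. $\gamma_E\ge cN(\ell)$. Indeed $\gamma_E\ge|g^\top\Gamma g|/\|g\|^2$, where $\Gamma=B^{-1/2}\Delta B^{-1/2}$ has norm $N(\ell)$. Conditioning on all coordinates of $g$ except the one along an extreme eigenvector gives $\mathbb P(|g^\top\Gamma g|<\eta\|\Gamma\|)\lesssim\sqrt\eta$.

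By (A.1) and (P2), the $\mathbb Q$-probability that event 1 holds and $\omega\le\eta\ell$ is $\lesssim F_m(\eta\ell)/F_m(\ell)\lesssim\sqrt\eta$. Choose a constant $\eta$ that makes it at most $1/8$. Returning to the uniform law of $E$, we obtain
$$\mathbb E[\gamma_E^2;\ \eta\ell\le\omega\le C\ell]\gtrsim F_m(\ell)N(\ell)^2 .$$
Integrate against $d\ell/\ell$ over $[\lambda_d/2,\lambda_m]$. The left side contributes at most $\log(C/\eta)\,\mathsf D^2$.

For $\ell<\lambda_d/2$ we have $N(\ell)\le2N(\lambda_d)$. By (P2), this part of the integral is at most a constant times the part over $[\lambda_d/2,\lambda_d]$. ∎

Since $F_m\gtrsim1$ on $[\lambda_m/2,\lambda_m]$, Theorem 1 also gives
$$N(\lambda_m(M))\lesssim\mathsf D(S,S').\tag{A.2}$$

### A.3. The shape of small balls

**Lemma 2.** *There is $c_0>0$ such that, if $\mathsf D(S,S')\le c_0$ and $0<\eta\le1$, then*
$$\mathsf D\big(S,\ S+\eta(S'-S)\big)\lesssim\eta^{1/4}\,\mathsf D(S,S').$$

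**Proof.** Keep $M$ and $\Delta$ as above, and put $S_\eta=S+\eta\Delta$. Let $t$ be the least $\ell\ge0$ with $N(\ell)\le1/4$. From $2S=M-\Delta$ we get
$$M+tI\preceq3(S+tI).\tag{A.3}$$
If $c_0$ is small, (A.2) and (P1) give $t\le\lambda_m(M)/8$. Then (A.3) gives $t\le\lambda_m(S)$.

Let $\omega=\omega_S(E)$. If $\omega\ge t$, then $z^\top Mz\le6z^\top Sz$ on $E$, so $\gamma_E(S,S_\eta)\le6\eta\,\gamma_E(S,S')$. If $\omega<t$, then (A.3) gives $\gamma_E(S,S_\eta)\le\min(1,6\eta t/\omega)$.

The second case requires $t>0$. By (A.1) and (P2), its contribution to $\mathsf D(S,S_\eta)^2$ is
$$\lesssim F_m(t;S)\sum_{j\ge0}2^{-j/2}\min(1,\eta2^j)^2\lesssim\sqrt\eta\,F_m(t;S).$$
Finally, $F_m(t;S)\lesssim F_m(t;M)\lesssim\mathsf D(S,S')^2$. The first step is (A.3). The second is Theorem 1 restricted to $[t/2,t]$, where $N\ge1/4$. ∎

Let $p=d(d+1)/2$, and let $\mathcal B(S,r)$ be the closed $\mathsf D$-ball in $\mathcal K$.

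**Lemma 3.** *Let $\bar S$ maximize the determinant on the convex hull of $\mathcal B(S,r)$. Then $\mathsf D(S,\bar S)\le\sqrt{p+1}\,r$, and $S'\preceq d\bar S$ for every $S'\in\mathcal B(S,r)$.*

**Proof.** By Carathéodory's theorem, $\bar S$ is a convex combination of $p+1$ points $S_i$ of the ball. The sublevel sets of $\gamma_E(S,\cdot)$ are convex, so $\gamma_E(S,\bar S)^2\le\sum_i\gamma_E(S,S_i)^2$. This proves the first claim. First-order optimality for $\log\det$ gives $\operatorname{tr}(\bar S^{-1}S')\le d$, which proves the second. ∎

**Lemma 4.** *There is $c_1>0$ such that every ball $\mathcal B(S,r)$ with $r\le c_1$ is covered by at most $C$ sets of diameter at most $r/2$.*

**Proof.** Take $\bar S$ from Lemma 3, and map each $S'$ in the ball to $(1-\eta)S'+\eta\bar S$. By Lemma 2, for small constants $c_1$ and $\eta$, this moves each point by at most $r/8$.

The image lies in the order interval $[\eta\bar S,d\bar S]$. On this interval $\mathsf D(S_1,S_2)\asymp|S_1-S_2|$, where $|\cdot|$ is the norm given by
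$$|\Delta|^2=\mathbb E\max_{0\ne z\in E}\big(z^\top\Delta z/z^\top\bar Sz\big)^2 .$$
The image has diameter $\lesssim r$ in a normed space of dimension $p$. By volume comparison, at most $C$ sets of $\mathsf D$-diameter $r/4$ cover it. Their preimages have diameter at most $r/2$. ∎

### A.4. Proof of Theorem 2

**Preprocessing.** For a training task $(X,y)$, put $Q=(XX^\top)^{-1/2}X$. It has uniformly distributed orthonormal rows and is independent of $XX^\top$. Replace the task by a blank symbol unless $XX^\top\succeq I$. A task is kept with probability at least $c$.

For a kept task, add independent $\mathcal N(0,\tau^2I-\sigma^2(XX^\top)^{-1})$ noise to $(XX^\top)^{-1/2}y$. Retain only $Q$ and the resulting vector, whose conditional law is $\mathcal N(0,QSQ^\top)$. By (P3), the Hellinger distance between the laws of one processed task under $S$ and $S'$ is $\asymp\mathsf D(S,S')$.

**A net.** Let $\epsilon=T^{-1/2}$, and take a maximal $\epsilon$-separated subset of $\mathcal K$. Any ball of radius $r\ge\epsilon$ contains at most $C(r/\epsilon)^C$ net points. For $r\le c_1$ this follows by iterating Lemma 4. For $r>c_1$, use $\mathsf D(S,S')\le T^2\|S-S'\|$. It shows that the whole net has size $\lesssim T^{5p/2}\lesssim(r/\epsilon)^{5p}$.

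**The estimator.** We use the following theorem of Le Cam and Birgé (see Birgé, 1983, 2006). For any laws $P_0,P_1$, there is a test on $T$ independent observations that rejects $P_i$ with probability at most $e^{-cTh^2(P_0,P_1)}$ whenever the true law is within $h(P_0,P_1)/3$ of $P_i$. Here $c$ is absolute.

Run one such test for each pair of net points. Score each point by its largest distance to a point that beats it, with score zero if none does. Let $\hat S$ have the smallest score.

Let $S_0$ be a net point within $\epsilon$ of $S$. If $\hat S\ne S_0$, one of the two beats the other, so $\mathsf D(\hat S,S_0)$ is at most the score of $S_0$. For $z\ge C$, a union bound over dyadic shells gives
$$\mathbb P(\mathsf D(\hat S,S_0)>z\epsilon)\le\sum_{j\ge0}C(2^jz)^Ce^{-c4^jz^2}.$$
Thus $Z=1+\mathsf D(\hat S,S)/\epsilon$ has the stated tail. Lemma 3 gives $\mathsf D(S,\bar S)\lesssim Z\epsilon$.

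**Domination.** Suppose $\mathsf D(\hat S,S)\le c_0$. Lemma 2 puts $\hat S+\eta(S-\hat S)$ in $\mathcal B(\hat S,\epsilon)$ for $\eta=cZ^{-4}$. Lemma 3 then gives $\eta S\preceq d\bar S$.

Otherwise $Z\ge c_0\sqrt T$, and $S\preceq2I\preceq2T^2\bar S\preceq CZ^4\bar S$. ∎

## B. Analysis of few-shot learning

### B.1. Proof of Theorem 3

Condition on the few-shot design $X$. Put $\Delta=A-\Sigma$, $J=AX^\top K_A^{-1}$ and $\ell=\lambda_{\min}(K_A)$. Almost surely $\ell>0$, and $\ell\ge\sigma^2$. Consequently,
$$X(B+\ell I)X^\top\preceq2\kappa K_A.\tag{B.1}$$
Define
$$U=\|(I-JX)(B+\ell I)^{1/2}\|_F^2+\sigma^2\|J\|_F^2 .$$
We claim that the conditional regret is at most $16L\kappa^2UN(\ell)^2$.

If $N(\ell)\le1/(4\kappa)$, then (B.1) gives $K_\Sigma\succeq K_A/2$. The identity
$$\mu_A-\mu_\Sigma=(I-JX)\Delta X^\top K_\Sigma^{-1}y$$
shows that the conditional regret equals $\|(I-JX)\Delta X^\top K_\Sigma^{-1/2}\|_F^2$. By (B.1), this is at most $4\kappa UN(\ell)^2$.

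If $N(\ell)>1/(4\kappa)$, bound the conditional regret by the full error of $\mu_A$. That error is $\|(I-JX)\Sigma^{1/2}\|_F^2+\sigma^2\|J\|_F^2\le LU$. This proves the claim.

To bound $U$, use
$$P_A(\sigma^2)=(I-JX)A(I-JX)^\top+\sigma^2JJ^\top,\tag{B.2}$$
$$P_A(\sigma^2+\ell)-P_A(\sigma^2)=\ell JK_A(K_A+\ell I)^{-1}J^\top\succeq\tfrac\ell2JJ^\top .$$
Together they give
$$U=\operatorname{tr}P_A(\sigma^2)+(\sigma^2+\ell)\|I-JX\|_F^2\lesssim\kappa\big(\operatorname{tr}P_A(2\ell)+\ell\big).$$

Now average over $X$. For dyadic $t\le1$, the event $t/2<\ell\le t$ is empty unless $t\ge\sigma^2$. In that case $F_{k+1}(t;A)\lesssim F_{k+1}(t;B)$. By Lemma 1, the event contributes
$$\lesssim L\sqrt t\,F_{k+1}(t;B)\,N(t/2)^2 .$$
The event $\ell>1$ contributes $\lesssim LN(1)^2$, because $\operatorname{tr}P_A(2\ell)+\ell\lesssim\kappa$. This is absorbed by the term $t=1$. Sum over $t$ and apply (P1). ∎

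### B.2. Proof of Theorem 4

All constants in this subsection are absolute. Write $b_\Sigma(v)=\mathbb E\operatorname{tr}P_\Sigma(v)$ for a design with $k$ rows.

**Lemma 5.** *For $\Sigma\in\mathcal P$ and $0\le v\le1$, we have $b_\Sigma(v)-b_\Sigma(0)\le C\sqrt v$.*

**Proof.** Fix $v>0$, and let $P=P_\Sigma(v)$ and $J=\Sigma X^\top(X\Sigma X^\top+vI)^{-1}$. Differentiation gives $b_\Sigma'(v)=\mathbb E\|J\|_F^2$. Identity (B.2), at noise variance $v$, gives $v\|J\|_F^2\le\operatorname{tr}P$.

Replacing $X$ by $OX$, with $O$ orthogonal, preserves $P$ and replaces $J$ by $JO^\top$. For a uniform unit vector $q\in\mathbb R^k$, comparison of second and fourth moments gives $\|J\|_F\le C\sqrt k\,\mathbb E_q\|Jq\|$. Writing $J_k$ for the last column of $J$, we obtain
$$b_\Sigma'(v)\le v^{-1/2}\,\mathbb E\big[\|J\|_F\sqrt{\operatorname{tr}P}\big]\le C\sqrt{k/v}\ \mathbb E\big[\|J_k\|\sqrt{\operatorname{tr}P}\big].\tag{B.3}$$

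Condition on the first $k-1$ rows $X'$. Let $P'$ be their posterior covariance, with eigenvalues $c_j$, and write the last row $x$ in its eigenbasis. Put
$$V=x^\top P'x+v,\qquad Y=V-c_1x_1^2,\qquad R=\sum_{j\ge2}c_j .$$
The one-sample update gives $J_k=P'x/V$ and $P=P'-P'xx^\top P'/V$. Thus $\|J_k\|^2\le c_1/V$ and $\operatorname{tr}P\le R+c_1Y/V$. It follows that
$$\|J_k\|\sqrt{\operatorname{tr}P}\le\sqrt{c_1}\Big(\sqrt{R/V}+\frac{\sqrt{c_1Y}}{c_1x_1^2+Y}\Big).$$

The second term in parentheses has mean at most $\sqrt{\pi/2}$, by integrating over $x_1$. For the first, the odd-indexed and the even-indexed $c_j$ each sum to at least $R/2$. Hence $\mathbb E_xe^{-tV}\le(1+tR)^{-1}$, and
$$\mathbb E_x\sqrt{R/V}\le\sqrt{R/\pi}\int_0^\infty\frac{dt}{\sqrt t\,(1+tR)}=\sqrt\pi$$
when $R>0$. The term vanishes when $R=0$. So (B.3) is at most $C\sqrt{k/v}\ \mathbb E\sqrt{c_1}$.

It remains to show $\mathbb E\sqrt{c_1}\le C/\sqrt k$. This is trivial for $k=1$. For $k\ge2$, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for any bounded set $\mathcal T$ and a standard Gaussian vector $g$,
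$$\mathbb E\sup_{z\in\mathcal T}\big|\|X'z\|-\sqrt{k-1}\,\|z\|\big|\le C\,\mathbb E\sup_{z\in\mathcal T}|g^\top z|.$$
For $\mathcal T=\{\Sigma^{1/2}w:\|w\|\le1\}$, the right side is at most $C\sqrt{\operatorname{tr}\Sigma}\le C$. Moreover,
$$\sqrt{c_1}=\sup\big\{\|\Sigma^{1/2}w\|:\ \|w\|^2+\|X'\Sigma^{1/2}w\|^2/v\le1\big\}.$$
Therefore $\sqrt{k-1}\,\mathbb E\sqrt{c_1}\le\sqrt v+C$. We conclude that $b'_\Sigma(v)\le C/\sqrt v$. Integrate, using continuity of $b_\Sigma$ at zero. ∎

**Part (a).** Let $A=\Sigma+D$ with $D\succeq0$ and $v=\operatorname{tr}D\le1$. The number $b_A(0)$ is the expected squared distance from one $\mathcal N(0,A)$ vector to the span of $k$ independent copies.

Realize each of these vectors as a sum of independent $\mathcal N(0,\Sigma)$ and $\mathcal N(0,D)$ parts. Choose the approximation coefficients $a\in\mathbb R^k$ from the first parts only. With $x$ a fresh standard Gaussian vector, this gives
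$$b_A(0)\le\mathbb E\min_a\Big[\|\Sigma^{1/2}(x-X^\top a)\|^2+v(1+\|a\|^2)\Big]=v+b_\Sigma(v)\le b_\Sigma(0)+C\sqrt v.\tag{B.4}$$
The error of $\mu_A$ is monotone in the true covariance, so under $\Sigma$ it is at most $b_A(0)$. Take $A=\hat\Sigma+\delta I$, for which $0\preceq D\preceq2\delta I$ and $v\le2d\delta$. This proves (a).

**Part (b).** Put $f(t)=b_{\Sigma(t)}(0)$. Then $f(0)=0$, because $k$ noiseless equations determine $k$ unknowns. By (B.4), $f(t)\le C\sqrt{dt}$ for $dt\le1/2$. We now prove the reverse inequality.

Write $X=(G,H)$ with $G$ square. The first $k$ coordinates of $\beta$ have posterior covariance $(2kI+G^\top(tHH^\top)^{-1}G)^{-1}$. The trace of the inverse is convex, and $\mathbb E(HH^\top)^{-1}=I/(d-2k-1)$. Hence
$$f(t)\ge\frac{n}{2k},\qquad n=\mathbb E\operatorname{tr}\big[w(G^\top G+wI)^{-1}\big],\qquad w=2kt(d-2k-1)\in[kdt/2,\,k].$$
It suffices to show $n\ge c\sqrt{kw}$.

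Suppose $kw\le1$. The function $\varphi(s)=s/(1+s)$ is subadditive and concave. With an independent Gaussian vector $g$, (P4) gives
$$n\ge\mathbb E\varphi(w\|G^{-1}\|_F^2)\ge\mathbb E\varphi(w\|G^{-1}g\|^2)\ge\tfrac12\mathbb P(\chi_1^2\le w\chi_k^2)\ge c\sqrt{kw}.$$

Suppose $kw\ge1$, and write $G=(g,G')$. The first diagonal entry of $w(G^\top G+wI)^{-1}$ is $1/(1+g^\top(G'G'^\top+wI)^{-1}g)$. Interlacing gives $\mathbb E\operatorname{tr}(G'G'^\top+wI)^{-1}\le(n+1)/w$. By Jensen's inequality, $n(n+1+w)\ge kw$. Since $1+w\le2\sqrt{kw}$, we again get $n\ge c\sqrt{kw}$.

Thus $f(t)\ge c\sqrt{dt}$. We may assume both regrets in (b) are finite. The error of $\mu_A$ under $\Sigma(t)$ is affine in $t$ and is at least $f(t)$. So for $0<s<1$,
$$(1-s)\operatorname{reg}(A,\Sigma(0))+s\operatorname{reg}(A,\Sigma(\delta))\ge f(s\delta)-sf(\delta)\ge(c\sqrt s-Cs)\sqrt{d\delta}.$$
Choose a small absolute constant $s$. ∎

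## C. Analysis of the end-to-end rate

### C.1. Upper bound in Theorem 5

Discard extra samples so that $m\le k$. Condition on the representation learning phase. By Theorem 2, $S\preceq L\bar S$ with $L=CZ^4\ge1$. Put $M=S+\bar S$, so that $\bar S\preceq M\preceq(1+L)\bar S$. Define
$$\mathcal G(w)=F_{k+1}(w^2;M)\,N(w^2;\bar S-S,M)^2\le1 .$$

Apply Theorem 3 with $B=\bar S$. We have $A-\Sigma=\bar S-S+(\tau^2-\sigma^2)I$, where $0\le\tau^2-\sigma^2\le T^{-2}$. Since $\bar S\succeq T^{-2}I$,
$$N(\ell;A-\Sigma,\bar S)\le(1+L)N(\ell;\bar S-S,M)+(1+T^2\ell)^{-1}.$$
Also $F_{k+1}(\ell;\bar S)\le(1+L)^{d/2}F_{k+1}(\ell;M)$. Substituting $\ell=w^2$ gives
$$\operatorname{reg}(A,\Sigma)\lesssim L^{3+d/2}\int_0^1\mathcal G(w)\,dw+L/T.\tag{C.1}$$

Next, $\|M\|\le4$ implies $F_m(\ell;M)\gtrsim\ell^{\nu/2}F_{k+1}(\ell;M)$ for $\ell\le1$. Use Theorem 1 where $w^2\le\lambda_m(M)$, and (A.2) where $w^2>\lambda_m(M)$. This yields
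$$\int_0^1w^{\nu-1}\mathcal G(w)\,dw\lesssim\mathsf D(S,\bar S)^2\lesssim Z^2/T.\tag{C.2}$$
For $\nu=1$, this bounds the integral in (C.1) directly.

Let $\nu\ge2$. By (P1), $w^4\mathcal G(w)$ is nondecreasing. So (C.2) gives
$$\mathcal G(w)\,w^4\int_w^1x^{\nu-5}dx\lesssim Z^2/T .$$
The factor multiplying $\mathcal G(w)$ is $\asymp\psi(w)$ for $w\le1/2$. Using (P1) for larger $w$, we get $\mathcal G(w)\lesssim Z^2/(T\psi(w))$ on $(0,1]$.

For $w<u$ we also have $\mathcal G(w)\lesssim Z^2/(T\psi(u))$. If $u=\rho_T$, this follows from $\mathcal G\le1$. If $u=\sigma$, it follows from $\mathcal G(w)\le4\mathcal G(\sigma)$, which holds because $M\succeq\sigma^2I$. Since $\psi(w)/w^2$ is nondecreasing,
$$\int_0^1\mathcal G(w)\,dw\lesssim\frac{Z^2}{T}\Big(\frac u{\psi(u)}+\int_u^1\frac{dw}{\psi(w)}\Big)\le\frac{2Z^2u}{T\psi(u)}.$$
In every case $u/\psi(u)\ge1$, so the last term of (C.1) is absorbed. Take expectations using the tail bound for $Z$. ∎

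### C.2. Lower bound in Theorem 5

Let $a=1/(k+2)$. Take $\alpha\in(0,1]$ and any $u\in(0,1]$ with $u\ge\sigma$. Consider
$$\Sigma_i=a\operatorname{diag}(I_k,s_i,0,\dots,0)\in\mathcal P,\qquad s_0=u^2,\quad s_1=(1+\alpha)u^2 .$$
For a design with at most $k$ rows, let $G$ contain its first $k$ columns and let $g$ be the next column. Put
$$V=GG^\top+(\sigma^2/a)I,\qquad q=g^\top V^{-1}g .$$
The labels have conditional covariance $a(V+s_igg^\top)$. After whitening by $V$, the two laws differ in one variance, whose ratio is
$$\frac{1+s_1q}{1+s_0q}=1+\alpha\frac{u^2q}{1+u^2q}\in[1,2].\tag{C.3}$$

**The two oracles disagree.** For the new task, $G$ is square. By the Sherman–Morrison formula, the first $k$ coordinates of $\mu_{\Sigma_0}-\mu_{\Sigma_1}$ are
$$\frac{\alpha u^2}{(1+s_0q)(1+s_1q)}\,(g^\top V^{-1}y)\,G^\top V^{-1}g .$$
Under $\Sigma_0$, the conditional variance of $g^\top V^{-1}y$ is at least $aq$.

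The singular values of $G$ have joint density proportional to $\prod_ie^{-t_i^2/2}\prod_{i<j}|t_i^2-t_j^2|$ (Muirhead, 1982). Restrict one of them to $[u,2u]$ and the others to fixed separated intervals above $3$. This shows that the least singular value lies in $[u,2u]$ with probability $\gtrsim u$.

Given such a $G$, with constant probability $\|g\|\le2$ and $g$ has a component of size at least $1$ along the corresponding left singular vector. Since $\sigma\le u$, we then have $q\asymp u^{-2}$ and $\|G^\top V^{-1}g\|\gtrsim u^{-1}$. Therefore
$$\mathbb E_0\|\mu_{\Sigma_0}-\mu_{\Sigma_1}\|^2\gtrsim\alpha^2u .$$

By (C.3), the densities of the new task's data satisfy $p_0\le\sqrt2\,p_1$. Suppose the laws of the training data are within total variation distance $1/2$. Integrate the inequality
$$\|\hat\beta-\mu_{\Sigma_0}\|^2+\|\hat\beta-\mu_{\Sigma_1}\|^2\ge\tfrac12\|\mu_{\Sigma_0}-\mu_{\Sigma_1}\|^2$$
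against the minimum of the two joint densities. For every learner, this gives
$$\operatorname{reg}(\hat\beta,\Sigma_0)+\operatorname{reg}(\hat\beta,\Sigma_1)\gtrsim\alpha^2u.\tag{C.4}$$

**Training cannot distinguish them.** The total variation distance is at most $\sqrt{2Th^2}$, where $h$ refers to one training task. For $m\le k$, (P3), (P4) and (C.3) give
$$h^2\le\alpha^2\,\mathbb E\min\Big(1,\frac{u^2\chi_m^2}{\chi_\nu^2}\Big)^2\lesssim\alpha^2\Big(u^\nu+u^4\int_{u^2}^\infty t^{\nu/2-3}e^{-t/2}dt\Big)\lesssim\alpha^2\psi(u).$$
Take $u=\max(\sigma,\rho_T)$ and $\alpha^2=c/(T\psi(u))$ with $c$ small. Then $\alpha\le1$, and (C.4) is the required bound.

For $m>k$, take $u=1$ and reveal the training vectors $\beta$ themselves. By (P3), $h^2\le\alpha^2$. With $\alpha^2=c/T$, (C.4) gives $\mathfrak R\gtrsim1/T$, which is the claimed rate when $\nu=1$. ∎

### C.3. Proof of Theorem 6

Constants here are absolute. Use $\Sigma(0)$ and $\Sigma(\delta)$ from Theorem 4(b). Write a training design as $(G,H)$ with $G\in\mathbb R^{m\times k}$, and put $W=2k(GG^\top)^{-1}$ and $n=d-k$. By (P3) and Gaussian fourth moments, one task satisfies
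$$h^2\le\delta^2\,\mathbb E\operatorname{tr}\big[(WHH^\top)^2\big]=\delta^2\,\mathbb E\big[(n^2+n)\operatorname{tr}(W^2)+n(\operatorname{tr}W)^2\big]\le(d\delta)^2\,\mathbb E\operatorname{tr}(W^2).$$
The inverse Wishart moment formula (von Rosen, 1988) gives
$$\mathbb E\operatorname{tr}(W^2)=\frac{4k^2\,m(k-1)}{(k-m)(k-m-1)(k-m-3)}\le Cm,$$
since $m\le k/2$ and $k\ge8$.

Choose $d\delta=c/\sqrt{mT}$ with $c$ small. The two laws of the training data are then within total variation distance $1/2$. Apply Theorem 4(b) to each realization of $A=\Lambda^\top\Lambda$, and integrate against the minimum of these two laws. The two expected regrets sum to at least an absolute constant times $\sqrt{d\delta}$, which proves the theorem. ∎
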